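\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\let\Re\relax\DeclareMathOperator{\Re}{Re}
\let\Im\relax\DeclareMathOperator{\Im}{Im}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\hyp}{{}_2F_1}

\begin{document}
\title{A Lee--Yang theorem for generalised Fisher-Hartwig integrals over the unitary group}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

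\begin{abstract}
We ask for which real exponents $\alpha,\beta$ the Haar average of
$\det[1+AU]^\alpha\det[1+U^\dagger D]^\beta$ over $U(N)$ is non-zero for all complex matrices $A,D$ of norm less than one. For equal exponents this holds if and only if $-N-1\leq\alpha\leq1$. For general exponents we decide the question outside four explicit half-strips of the $(\alpha,\beta)$-plane. There, the zero-free pairs form a chain of $N+1$ overlapping squares, together with lines and segments on which one exponent is an integer. For the two-matrix integral of Akemann, Ayg\"un and W\"urfel, with all four sources of norm less than one, we show that there are no zeros when both exponents lie in $[-1,1]$. The upper bound is sharp for equal exponents. The proofs introduce a third, complex parameter into the character expansion. On one line of its values zeros are excluded by a complex Rolle theorem, and the maximum principle leads back to the group integral.
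\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction and Main Results}\label{intro}

Since the work of Lee and Yang \cite{LY}, the complex zeros of a partition function have been used to locate the region where its free energy is analytic. Their theorem states that a ferromagnetic Ising model has no zeros as long as the fugacity at every site lies in the unit disc. Unitary group integrals are partition functions as well, and their zeros have been studied for example in two-dimensional lattice gauge theory \cite{KR}. When such an integral contains external matrices, their eigenvalues take the place of the fugacities.

Akemann, Ayg\"un and W\"urfel \cite{AAW} evaluated the generalised Fisher-Hartwig integrals
\begin{align}
Z^{\rm FH}_{\alpha,\beta}(A,D)&:=\int dU_N\,\det[1+AU]^\alpha\det[1+U^\dagger D]^\beta,\label{one}\\
Z^{\rm FH}_{\alpha,\beta}(A,B,C,D)&:=\int dU_N\int dV_N\,\det[1+AUBV]^\alpha\det[1+V^\dagger CU^\dagger D]^\beta,\label{two}
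\end{align}
as determinants of Gau{\ss} hypergeometric functions. Here $dU_N$ and $dV_N$ are normalised Haar measures on $U(N)$. Integer values of $\alpha=\beta$ in \eqref{one} had been treated in \cite{FK}. Throughout, $\alpha$ and $\beta$ are real, the external matrices have operator norm less than one, and $\det[1+X]^\alpha=\exp[\alpha\Tr\log(1+X)]$. Both integrals are then holomorphic in the external matrices. We call an integral \emph{zero-free} if it vanishes nowhere on this domain, and we ask for which exponents this happens.

For $\alpha=\beta$ and $D=A^\dagger$ the integrand of \eqref{one} is positive. For general sources its phase can vary over an interval of length proportional to $N$, so cancellations cannot be excluded by inspection. The determinantal formulae do not display the zeros either.

The closest earlier results concern special cases. For $N=1$ the integral is $\hyp(-\alpha,-\beta;1;AD)$, and the zeros of $\hyp$ in the cut plane were counted in \cite{VV,Hurwitz,Runckel}. For $N=2$ the question is whether a ratio of two contiguous hypergeometric functions is univalent in the disc, and sufficient conditions can be found in \cite{Kuestner}. For $\alpha=1$ the integral \eqref{one} is affine in each eigenvalue of $AD$, and the Grace--Walsh--Szeg\H{o} theorem \cite{RS} applies. For real eigenvalues, the sign of such determinants is a question of total positivity \cite{GR}. We are not aware of a result covering all complex sources when $N\geq3$ and the exponents are not integers.

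Let $E_N$ be the set of pairs $(\alpha,\beta)$ for which either one exponent is larger than $1$ and the other lies in $(-1,1)$, or one is smaller than $-N-1$ and the other lies in $(-N-1,-N+1)$. It is a union of four half-strips.

\begin{theorem}[Zeros of the One-Matrix Integral]\label{Thm1}
Let $N\geq1$ and $\alpha,\beta\in\R$. We have $Z^{\rm FH}_{\alpha,\beta}(A,D)\neq0$ for all $\|A\|,\|D\|<1$ in each of the following cases:
\begin{itemize}
\item[(i)] $|\alpha+m|\leq1$ and $|\beta+m|\leq1$ for some $m\in\{0,1,\ldots,N\}$;
\item[(ii)] one exponent equals $0$ or $-N$;
\item[(iii)] one exponent equals $-m$ for an integer $0<m<N$, and the other lies in $[-N-1,1]$.
\end{itemize}
If none of these holds and $(\alpha,\beta)\notin E_N$, then the integral vanishes for some $\|A\|,\|D\|<1$.
\end{theorem}

The classification is therefore complete in the square $[-N-1,1]^2$. There the integral is zero-free precisely when one exponent belongs to $\{0,-1,\ldots,-N\}$, or when at most one integer lies strictly between $\alpha$ and $\beta$. Inside $E_N$ both behaviours occur, see Subsection~\ref{checks}, and we do not determine the boundary between them. Since $E_N$ does not meet the diagonal, we obtain the following.

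\begin{corollary}[Equal Exponents]\label{Cor1}
For $\alpha\in\R$, the integral $Z^{\rm FH}_{\alpha,\alpha}(A,D)$ is non-zero for all $\|A\|,\|D\|<1$ if and only if $-N-1\leq\alpha\leq1$.
\end{corollary}

For scalar sources, Theorem~\ref{Thm1} shows that in the cases (i)--(iii) the $N\times N$ Toeplitz matrix with symbol $(1+az)^\alpha(1+d/z)^\beta$ is invertible for all $|a|,|d|<1$.

\begin{theorem}[Zeros of the Two-Matrix Integral]\label{Thm2}
Let $N\geq1$ and $\alpha,\beta\in[-1,1]$. Then $Z^{\rm FH}_{\alpha,\beta}(A,B,C,D)\neq0$ for all $\|A\|,\|B\|,\|C\|,\|D\|<1$. For any real pair of exponents for which \eqref{one} has a zero, \eqref{two} has one too. In particular, for $\alpha=\beta\geq-1$ the integral \eqref{two} is zero-free if and only if $\alpha\leq1$.
\end{theorem}

The square $m=0$ thus carries over to two matrices. The square $m=N$ does not when $N\geq3$. At $(\alpha,\beta)=(-N-1,-N)$ the kernel in \eqref{det2} below is $(1-z)^{-2}$, so \eqref{two} is a multiple of the Bergman kernel of the symmetrised polydisc \cite{EZ}. This kernel has zeros for every $N\geq3$ \cite{NZ}.

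Our main tool is the total variation of the argument of a function, for which Voorhoeve \cite{Voorhoeve} proved a Rolle theorem, see also \cite{KY}. It is suited to real differential operators, whereas for $\alpha\neq\beta$ the operator attached to \eqref{one} is not real on the boundary of the disc. We therefore deform the character expansion by a complex parameter $s$. The operator becomes real on the line $2\Re s=\beta-\alpha$, and the maximum principle in $s$ then gives the result at $s=0$.

Section~\ref{index} recalls Voorhoeve's index and derives the bounds that we need. Section~\ref{proofs} sets up the deformation and proves Theorem~\ref{Thm1}, Corollary~\ref{Cor1} and Theorem~\ref{Thm2}. Open questions are listed in Section~\ref{concl}, and two computations with hypergeometric functions are given in Appendix~\ref{appA}.

We write $\D$, $\T$ and $\HH$ for the open unit disc, the unit circle and the open right half-plane. Further, $(a)_n=a(a+1)\cdots(a+n-1)$ and $\Delta_N(x)=\prod_{j<k}(x_j-x_k)$. Zeros are counted with multiplicity.

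%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Voorhoeve Index Revisited}\label{index}

Let $\angle(v,w)=|\Arg(w/v)|\in[0,\pi]$. Consider a complex function $u$ on an interval $I$ that is continuous outside a discrete set, whose points we ignore. Its index is
\begin{equation}
V_I(u):=\sup\sum_i\angle\big(u(\theta_i),u(\theta_{i+1})\big),
\end{equation}
where the supremum runs over finite increasing sequences in $I$ with $u(\theta_i)\neq0$. The index is unchanged when $u$ is multiplied by a positive function or a non-zero constant. It is lower semicontinuous under pointwise limits and satisfies $V_I(uv)\leq V_I(u)+V_I(v)$. If $u$ is $C^1$ and has no zeros, then $V_I(u)=\int_I|(\arg u)'|$.

Denoting by $\mathcal N_I$ the number of sign changes of a real function, we have the integral-geometric formula, cf.\ \cite{KY},
\begin{equation}\label{crofton}
V_I(u)=\int_0^\pi\mathcal N_I\big(\Re(e^{i\vartheta}u)\big)\,d\vartheta .
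\end{equation}
Indeed, $\angle(v,w)$ is the measure of the set of $\vartheta\in(0,\pi)$ for which $\Re(e^{i\vartheta}v)$ and $\Re(e^{i\vartheta}w)$ have opposite signs. Apply this to increasing finite sets that exhaust a countable dense subset of $\{u\neq0\}$, and use monotone convergence.

\begin{lemma}[Complex Rolle Theorem, \cite{Voorhoeve}]\label{rolle}
Let $u$ be $C^2$ on $I=[\theta_0,\theta_1]$, with $u$ and $u'$ nowhere zero, and set $\omega=\angle(u,u')$. Then $V_I(u)\leq V_I(u')+\omega(\theta_0)-\omega(\theta_1)$.
\end{lemma}

\begin{proof}
Choose continuous arguments and put $\delta=\arg u'-\arg u$ and $\varepsilon=\sgn\sin\delta$. The function $\omega$ is the distance from $\delta$ to $2\pi\Z$. It is Lipschitz, with $\omega'=\varepsilon\delta'$ almost everywhere. Since $(\arg u)'=|u'/u|\sin\delta$, we get $|(\arg u)'|+\omega'=\varepsilon(\arg u')'$ almost everywhere. Integration gives the claim.
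\end{proof}

We first apply this to eigenfunctions of the Jacobi operator
\begin{equation}\label{Lreal}
L=(\xi^2-1)\partial_\xi^2+(p\xi+iq)\partial_\xi,\qquad 0<p\leq2,\quad q\in\R .
\end{equation}
On the axis $\xi=i\eta$ this operator is real:
\begin{equation}\label{Laxis}
L=\rho^{-1}\partial_\eta\,(1+\eta^2)\rho\,\partial_\eta,\qquad \rho(\eta)=(1+\eta^2)^{p/2-1}e^{q\arctan\eta}.
\end{equation}
Call $\nu\in\R$ \emph{admissible} if $1-p-\nu<\min(\nu,0)$ and neither $\nu$ nor $2\nu+p$ is an integer. In particular $\nu>(1-p)/2\geq-1/2$. For admissible $\nu$, Lemma~\ref{euler} provides a function $\varphi_\nu$, holomorphic on the closure of $\HH$, such that
\begin{equation}\label{phiprop}
L\varphi_\nu=\nu(\nu+p-1)\varphi_\nu,\qquad
\varphi_\nu(\xi)\sim\xi^\nu,\qquad
\psi_\nu(\eta):=\frac{\Re\varphi_\nu(i\eta)}{\cos(\pi\nu/2)}>0 .
\end{equation}
The asymptotic relation holds uniformly as $\xi\to\infty$ in the closed half-plane. As $\eta\to\pm\infty$ it gives $\psi_\nu\sim|\eta|^\nu$ and $\Im\varphi_\nu(i\eta)\sim\pm\sin(\pi\nu/2)|\eta|^\nu$. These two real solutions are therefore independent, and their Wronskian never vanishes.

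\begin{proposition}[Zeros of Sums of Jacobi Functions]\label{count}
Let $\nu_1<\cdots<\nu_n$ be admissible, with $\nu_1<1$. A non-trivial linear combination of $\varphi_{\nu_1},\ldots,\varphi_{\nu_n}$ has at most
\begin{equation}\label{bound}
\max(\nu_1,0)+\sum_{k=2}^n\max(1,\nu_k-\nu_{k-1})
\end{equation}
zeros in $\HH$.
\end{proposition}

\begin{proof}
Put $f_n=\sum_jc_j\varphi_{\nu_j}$ and $f_{k-1}=(L-\nu_k(\nu_k+p-1))f_k$. The eigenvalues increase strictly with $k$. Hence $f_k$ is a combination of $\varphi_{\nu_1},\ldots,\varphi_{\nu_k}$ whose last coefficient $b_k$ is a non-zero multiple of $c_k$. We regard $f_k$ as a function of $\eta\in\R$ and factorise $L-\nu_k(\nu_k+p-1)$ through the positive solution $\psi_k=\psi_{\nu_k}$, as in \cite{Polya}. By \eqref{Laxis},
\begin{equation}\label{H}
H_k:=(1+\eta^2)\rho\,\psi_k^2\,(f_k/\psi_k)'\qquad\text{satisfies}\qquad H_k'=\rho\,\psi_kf_{k-1}.
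\end{equation}

For each $\eta$, the values $f_k(\eta)$ and $H_k(\eta)$ are linear forms in $(c_1,\ldots,c_n)$ in which the coefficient of $c_k$ is non-zero. This follows from \eqref{phiprop} and the remark on the Wronskian. The vectors $c$ for which one of these functions has a real zero lie on finitely many smooth families of complex hyperplanes, each with one real parameter, and so they form a null set. By Rouch\'e's theorem a small change of $c$ preserves any given finite number of zeros in $\HH$. We may therefore assume that all $c_k\neq0$ and that no $f_k$ or $H_k$ vanishes on $\R$.

Write $V=V_\R$. Since $|\nu_1|<1$, the function $\varphi_{\nu_1}(i\eta)$ has positive real part. Its argument is monotone, because the Wronskian has a fixed sign, and it tends to $\pm\pi\nu_1/2$. Thus $V(f_1)=\pi|\nu_1|$.

Let $k\geq2$ and $g_k=\nu_k-\nu_{k-1}$. Lemma~\ref{rolle} and \eqref{H} give $V(H_k)\leq V(f_{k-1})+\pi$. As $\eta\to\pm\infty$ we have
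\[
H_k'\sim C_\pm b_{k-1}e^{\pm i\pi\nu_{k-1}/2}|\eta|^{a-1},\qquad C_\pm>0,\quad a=p-1+\nu_k+\nu_{k-1}>0 .
\]
Consequently $H_k\sim\eta H_k'/a$, and the direction of $H_k/f_k$ tends to that of $\pm(b_{k-1}/b_k)e^{\mp i\pi g_k/2}$. The angle between these two limits is at most $\pi|1-g_k|$. For $u=f_k/\psi_k$ the function $\omega$ of Lemma~\ref{rolle} equals $|\Arg(H_k/f_k)|$, so
\[
V(f_k)\leq V(H_k)+\pi|1-g_k|\leq V(f_{k-1})+\pi+\pi|1-g_k| .
\]
Finally, let $\ell$ be the number of zeros of $f_n$ in $\HH$. The argument principle on large half-discs gives
\[
2\pi\ell\leq\pi\nu_n+V(f_n)\leq\pi(\nu_1+|\nu_1|)+\pi\sum_{k=2}^n\big(g_k+1+|1-g_k|\big),
\]
which is \eqref{bound}.
\end{proof}

An $n$-dimensional space of holomorphic functions is a \emph{Chebyshev space} on a domain if none of its non-zero elements has $n$ zeros there. For a basis $f_1,\ldots,f_n$ this is equivalent to the absence of zeros of $\det[f_j(z_k)]/\Delta_n(z)$, which is up to sign a determinant of divided differences. The following limiting case is in essence Voorhoeve's estimate for exponential sums, and we claim no novelty for it.

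\begin{corollary}\label{powers}
Let $\nu_1<\cdots<\nu_n$ be real. If all gaps $\nu_k-\nu_{k-1}$ are less than $2$ and at most one of them exceeds $1$, the powers $\xi^{\nu_k}$ span a Chebyshev space on $\HH$.
\end{corollary}

\begin{proof}
After a common shift we have $-1/2<\nu_1<0$ and $2\nu_k\notin\Z$ for all $k$. The exponents are then admissible for $p=2$, $q=0$, and \eqref{bound} is less than $n$. Since $T^{-\nu}\varphi_\nu(T\xi)\to\xi^\nu$ locally uniformly as $T\to\infty$, Rouch\'e's theorem gives the claim.
\end{proof}

For the two-matrix integral we need functions on $\R$ with a \emph{multiplier} $\zeta\neq0$, meaning that $u(\theta+\pi)=\zeta u(\theta)$. The sequence $V_{(a,a+k\pi)}(u)$ is then superadditive, and we define the mean index
\begin{equation}
\overline V(u):=\lim_{k\to\infty}\frac1kV_{(a,a+k\pi)}(u)=\sup_k\frac1kV_{(a,a+k\pi)}(u).
\end{equation}
It does not depend on $a$ and is again lower semicontinuous. The basic example is
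\begin{equation}\label{S}
S_R(\theta):=|\sin\theta|^Re^{-i\pi R\lfloor\theta/\pi\rfloor}=(i/2)^Re^{-iR\theta}(1-e^{2i\theta})^R ,
\end{equation}
which obeys $S_R=S_{R-1}\sin\theta$ and $S_R'=RS_{R-1}\cos\theta$. The next two lemmas are complex relatives of the rule of signs for sums of powers of linear functions and of Schoenberg's results on powers of the cosine, see \cite{Schoenberg,Khare}.

\begin{lemma}[Upper Bound]\label{upper}
Let $|\alpha|<1$, let $a_1,\ldots,a_n\in\R$ be distinct modulo $\pi$, and let $u(\theta)=\sum_{k=1}^nc_kS_{\alpha+n-1}(\theta-a_k)$ with complex $c_k$. Then $\overline V(u)\leq\pi(n-1+|\alpha|)$.
\end{lemma}

\begin{proof}
For $n=1$ the argument of $u$ is constant apart from one jump of size $\pi|\alpha|$ per period. Let $n\geq2$, $R=\alpha+n-1>0$ and $a=a_n$. The function $u$ is locally absolutely continuous, and by semicontinuity we may assume $u(a)\neq0$. We have
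\[
u_1:=\sin(\theta-a)u'-R\cos(\theta-a)u=R\sum_{k<n}c_k\sin(a_k-a)S_{R-1}(\theta-a_k).
\]
On each interval $(a+l\pi,a+(l+1)\pi)$, the derivative of $u/|\sin(\theta-a)|^R$ is $(-1)^lu_1/|\sin(\theta-a)|^{R+1}$. Hence $\Re(e^{i\vartheta}u)$ has there at most one more sign change than $\Re(e^{i\vartheta}u_1)$. For almost all $\vartheta$ it is non-zero at the endpoints of all these intervals, so no sign change occurs there. Now \eqref{crofton} gives $\overline V(u)\leq\overline V(u_1)+\pi$, and we conclude by induction.
\end{proof}

In the next lemma, a continuous function $G$ is said to have $l$ zeros at $a$ if $G(b)=o(|b-a|^{l-1})$ as $b\to a$.

\begin{lemma}[Lower Bound]\label{lower}
Let $u\not\equiv0$ be continuous with multiplier $\zeta$, and let $n\geq1$ and $R>n-2$. If
\[
G(b)=\int_b^{b+\pi}u(\theta)\sin^R(\theta-b)\,d\theta
\]
has $n$ real zeros modulo $\pi$, then $\overline V(u)\geq\pi(n+1)-|\Arg((-1)^{n-1}\zeta)|$.
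\end{lemma}

\begin{proof}
Let $a$ be one of the zeros. For $n=1$ consider the periodic function $\tilde u=\zeta^{-\lfloor(\theta-a)/\pi\rfloor}u$. Because $G(a)=0$, for almost all $\vartheta$ the function $\Re(e^{i\vartheta}\tilde u)$ takes both signs in $(a,a+\pi)$. It then changes sign at least $2k-1$ times in $k$ periods. Thus $2\pi\leq\overline V(\tilde u)\leq\overline V(u)+|\Arg\zeta|$.

For $n\geq2$ we have $R>0$. On $(a,a+\pi)$ define
\[
u_1(\theta)=\sin^{-R-1}(\theta-a)\int_a^\theta u(t)\sin^R(t-a)\,dt .
\]
Since $G(a)=0$, its limits at the two endpoints are $u(a)/(R+1)$ and $-u(a+\pi)/(R+1)$. It therefore extends to a continuous function $u_1\not\equiv0$ with multiplier $-\zeta$. Away from $a+\pi\Z$ we have
\begin{equation}\label{u1}
u=\big(\sin(\theta-a)u_1\big)'+R\cos(\theta-a)u_1 ,
\end{equation}
which shows that $\sin(\theta-a)u_1$ is $C^1$ on $\R$. An integration by parts yields
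\[
G(b)=R\sin(a-b)\int_b^{b+\pi}u_1(\theta)\sin^{R-1}(\theta-b)\,d\theta ,
\]
and so the last integral has $n-1$ zeros modulo $\pi$. By induction it remains to show that $\overline V(u)\geq\overline V(u_1)+\pi$.

Put $v=\Re(e^{i\vartheta}u)$, $v_1=\Re(e^{i\vartheta}u_1)$ and $w=|\sin(\theta-a)|^{R+1}v_1$. On $I_l=(a+l\pi,a+(l+1)\pi)$, equation \eqref{u1} gives $w'=(-1)^l|\sin(\theta-a)|^Rv$, and $w$ vanishes at both endpoints. For almost all $\vartheta$ the function $v_1$ is not identically zero on any $I_l$. In each of $I_0,\ldots,I_{k-1}$ choose a non-empty sequence of points at which $v_1$ alternates in sign. Let the sequence in $I_l$ have $j_l$ changes, first sign $\varepsilon_l$ and last sign $\varepsilon_l'$.

The mean value theorem for $w$ gives a sequence in $I_l$ at which $v$ alternates, with $j_l+1$ changes, first sign $(-1)^l\varepsilon_l$ and last sign $(-1)^{l+1}\varepsilon_l'$. Passing from $I_l$ to $I_{l+1}$, the sequence for $v$ changes sign exactly when the sequence for $v_1$ does. Hence $\mathcal N_I(v)\geq\mathcal N_I(v_1)+k$ on $I=(a,a+k\pi)$, and \eqref{crofton} completes the proof.
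\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Main Results}\label{proofs}

We begin with the deformation that is common to both theorems, and then prove the results in the order in which they were stated.

\subsection{The deformed character expansion}

For a partition $\lambda$ with at most $N$ parts, let $\chi_\lambda(x)=\det[x_j^{\lambda_k+N-k}]/\Delta_N(x)$ be its character and $d_\lambda=\chi_\lambda(\mathbf1)$ its dimension, where $\mathbf 1=(1,\ldots,1)$. Put $(a)_\lambda=\prod_j(a-j+1)_{\lambda_j}$, and define for $\Re s>-1$
\begin{equation}\label{series}
Z_s(x,y):=\sum_\lambda\frac{(-\alpha)_\lambda\,(s-\beta)_\lambda}{(N)_\lambda\,(s+N)_\lambda}\,\chi_\lambda(x)\chi_\lambda(y).
\end{equation}
Let $x$ and $y$ be the eigenvalues of $AD$ and $BC$. The expansion
$\det[1+X]^\alpha=\sum_\lambda d_\lambda\chi_\lambda(-X)(-\alpha)_\lambda/(N)_\lambda$ and Schur orthogonality give
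\begin{equation}
Z^{\rm FH}_{\alpha,\beta}(A,D)=Z_0(x,\mathbf1),\qquad Z^{\rm FH}_{\alpha,\beta}(A,B,C,D)=Z_0(x,y),
\end{equation}
see \cite[Section 3.3]{AAW}, which follows the method of \cite{Baha}. The possible values of $x$ and $y$ fill out exactly $\D^N$, and $Z_0$ is symmetric in $\alpha$ and $\beta$.

Set $M=\alpha+N-1$, $M'=\beta+N-1$ and
\begin{equation}
K_s(z):=\hyp(-M,s-M';1+s;z)=\sum_{n\geq0}\kappa_nz^n .
\end{equation}
The coefficient in \eqref{series} is $\prod_j\kappa_{\lambda_j+N-j}/\kappa_{N-j}$, read as a product of the factors
\[
\frac{\kappa_{n+1}}{\kappa_n}=\Big(1-\frac{M+1}{n+1}\Big)\Big(1-\frac{M'+1}{n+1+s}\Big).
\]
It grows at most polynomially in $|\lambda|$, uniformly for bounded $\alpha,\beta$ and for $\Re s\geq\sigma>-1$, and it has a limit as $s\to\infty$. Since $|\chi_\lambda(x)|\leq d_\lambda\max_j|x_j|^{|\lambda|}$, the series \eqref{series} is holomorphic for $\max_j|x_j|\max_k|y_k|<1$. It is jointly continuous in all variables and parameters, including at $s=\infty$. We have $Z_s(0,y)=1$, so by Hurwitz' theorem the absence of zeros in $x\in\D^N$ is preserved under limits of the parameters.

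The Cauchy--Binet identity turns \eqref{series} into a determinant. If $\kappa_0\cdots\kappa_{N-1}\neq0$, then
\begin{equation}\label{det2}
Z_s(x,y)=\frac{\det[K_s(x_jy_k)]_{j,k=1}^N}{\kappa_0\cdots\kappa_{N-1}\,\Delta_N(x)\Delta_N(y)} .
\end{equation}
Using $d_\lambda=\det\big[\binom{\lambda_k+N-k}{N-j}\big]$ and continuity, we get for all parameters
\begin{equation}\label{det1}
Z_s(x,\mathbf1)=\frac{\det[G_{N-j}(x_k)]_{j,k=1}^N}{\Delta_N(x)},\qquad G_k(x)=x^k\,\hyp(k-M,k+s-M';k+1+s;x).
\end{equation}
At $s=0$ these are the determinantal formulae of \cite[Theorem 1.3]{AAW}.

\begin{lemma}\label{torus}
Let $\Phi_r$ be holomorphic on $\D^n$ and jointly continuous on $[0,1]\times\overline{\D}^n$, with $\Phi_0=1$. If no $\Phi_r$ vanishes on $\T^n$, then no $\Phi_r$ vanishes on $\overline{\D}^n$.
\end{lemma}

\begin{proof}
The set of $r$ for which $\Phi_r$ has no zero in $\overline{\D}^n$ is open and contains $0$. For such $r$, the maximum principle for $1/\Phi_r$ bounds $|\Phi_r|$ from below by the minimum of $|\Phi|$ on $[0,1]\times\T^n$. Hence the set is also closed.
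\end{proof}

\begin{lemma}[Continuation in $s$]\label{cont}
Let $y\in\overline{\D}^N$ and $-1<\sigma\leq0$. If $Z_s(\cdot,y)$ has no zeros in $\D^N$ whenever $\Re s=\sigma$, then $Z_0(\cdot,y)$ has none.
\end{lemma}

\begin{proof}
By Hurwitz' theorem the hypothesis extends to $s=\infty$. Identify $\{\Re s\geq\sigma\}\cup\{\infty\}$ with $\overline\D$ by a M\"obius map. For fixed $x\in\D^N$, apply Lemma~\ref{torus} with $n=1$ to $\Phi_r(s)=Z_s(rx,y)$.
\end{proof}

\subsection{Proof of Theorem~\ref{Thm1}}

We map $\D$ onto $\HH$ by $\xi=(1+x)/(1-x)$ and write $t=(1-\xi)/2=x/(x-1)$. Let $\W$ be the span of the functions $(1-x)^{-M}G_k(x)$, $0\leq k<N$, regarded as functions of $\xi$. By \eqref{det1},
\begin{equation}\label{equiv}
Z_s(\cdot,\mathbf1)\text{ has no zeros in }\D^N\quad\Longleftrightarrow\quad\W\text{ is a Chebyshev space on }\HH .
\end{equation}
For $0\leq j<N$ define
\begin{equation}\label{Fj}
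F_j=\hyp(-\alpha-j,\beta+1+j;1+s;t),\qquad\mu_j=(\alpha+j)(\beta+1+j).
\end{equation}
The hypergeometric equation reads $LF_j=\mu_jF_j$, where
\begin{equation}\label{Lgen}
L=(\xi^2-1)\partial_\xi^2+(p\xi+2+2s-p)\partial_\xi,\qquad p=2+\beta-\alpha .
\end{equation}
Up to a factor, $F_j$ is its only solution that is holomorphic at $\xi=1$. The growth exponents at infinity are $\alpha+j$ and $-\beta-1-j$, with sum $1-p$. By Lemma~\ref{basis} the $F_j$ belong to $\W$, and they form a basis when $\alpha+\beta\notin\Z$. That lemma also shows that $\W$ is unchanged by the reflection
\begin{equation}\label{refl}
(\alpha,\beta)\mapsto(-N-\beta,-N-\alpha).
\end{equation}
The set of zero-free pairs is thus closed, and it is invariant under \eqref{refl} and under $\alpha\leftrightarrow\beta$.

\paragraph{The squares.}
For (i) it suffices to treat $\alpha\geq\beta$ with $|\alpha+m|,|\beta+m|<1$ and $\alpha,\beta,\alpha+\beta\notin\Z$. Then $0<p\leq2$. Let
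\begin{equation}\label{line}
\Re s=\sigma:=(\beta-\alpha)/2\in(-1,0].
\end{equation}
On this line \eqref{Lgen} is of the form \eqref{Lreal}, with $q=2\Im s$.

The smaller growth exponent of $F_j$ is negative, because $-\beta-1-j<0$ for $j\geq m$ and $\alpha+j<0$ for $j<m$. The larger one,
\[
\nu^{(j)}=\frac{1-p}2+\Big|j+\frac{\alpha+\beta+1}2\Big|,
\]
is therefore admissible, and $F_j$ is a multiple of $\varphi_{\nu^{(j)}}$. The $N$ numbers $\nu^{(j)}$ are distinct. Since $|\nu^{(j+1)}-\nu^{(j)}|\leq1$, all their gaps are at most $1$ once they are put in increasing order. The smallest is less than $1$, as one sees from $j=m$ if $m<N$, and from $j=N-1$ if $m=N$.

The bound \eqref{bound} is thus less than $N$, and $\W$ is a Chebyshev space for every $s$ on the line \eqref{line}. Now \eqref{equiv} and Lemma~\ref{cont} prove (i).

\medskip
For the rest of this subsection $s=0$. We will use the following observation twice.

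\begin{lemma}\label{drop}
Let $f_1,\ldots,f_n$ be a basis of a Chebyshev space on $\HH$, with $f_j=o(f_n)$ as $\xi\to+\infty$ for $j<n$. Then $f_1,\ldots,f_{n-1}$ span a Chebyshev space on $\HH$.
\end{lemma}

\begin{proof}
Suppose that $f\neq0$ lies in the smaller span and has $n-1$ zeros. For large $T$, the function $f-f_n\,f(T)/f_n(T)$ has $n-1$ zeros close to those of $f$, and a further one at $T$. This is impossible.
\end{proof}

\paragraph{The integer lines.}
For $\alpha=0$ we have $Z_0=1$, and (ii) follows from the symmetries. Let $\alpha=-m$ with $0<m<N$, and put $z=1-t=(1+\xi)/2$. For $j\geq m$, the function $F_j$ is a polynomial in $z$ of degree less than $N-m$. For $j<m$, Euler's transformation gives
$F_j=z^{-m-\beta}\hyp(1-m+j,-\beta-j;1;t)$, where the last factor is a polynomial of degree less than $m$. Hence $\W$ is spanned by the powers $z^\nu$ with
\begin{equation}\label{blocks}
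\nu\in\{-m-\beta,\ldots,-1-\beta\}\cup\{0,\ldots,N-m-1\}.
\end{equation}
This holds for $\beta\notin\Z$, and by continuity for all $\beta>-1$.

If $\beta\in(-N-1,1)\setminus\Z$, the two blocks in \eqref{blocks} either interlace or are separated by a gap less than $2$. Corollary~\ref{powers} applies, and (iii) follows by taking limits.

Let now $\beta>1$, and suppose that $\W$ is a Chebyshev space on $\Re z>1/2$. Being invariant under dilations, it is then one on $\Re z>0$. Lemma~\ref{drop} allows us to remove the highest power and, after $z\mapsto1/z$, the lowest one. Repeating this, we find that $z^{-1-\beta}$ and $1$ span a Chebyshev space. But $z^{-1-\beta}$ is not injective on the half-plane, since $1+\beta>2$. So the integral has zeros for $\beta>1$, and by the symmetries also for $\beta<-N-1$.

\paragraph{Existence of zeros in the remaining cases.}
Assume that neither exponent lies in $J=\{0,-1,\ldots,-N\}$, and that $\W$ is a Chebyshev space on $\HH$. By Lemma~\ref{basis}, $\W$ is invariant under $L$ and is annihilated by $\prod_j(L-\mu_j)$. This operator has a regular singularity at infinity, with real exponents. Every non-zero $f\in\W$ therefore satisfies $f\sim c\,\xi^a(\log\xi)^l$ for some $c\neq0$, real $a$ and integer $l\geq 0$, as well as $Lf=O(f)$, as $\xi\to+\infty$.

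Eliminating leading terms, we obtain a basis with $f_k=o(f_{k+1})$. Then $Lf_1$ is a multiple of $f_1$, so $f_1$ is a multiple of some $F_i$. Repeated use of Lemma~\ref{drop} gives
\begin{equation}\label{minimal}
F_i>0\ \text{ on }(0,\infty),\qquad F_i=O(f)\ \text{ as }\xi\to+\infty\text{ for all non-zero }f\in\W .
\end{equation}
Here we used that $F_i$ is real on $(0,\infty)$ and equals $1$ at $\xi=1$. With $w=(1+\xi)^{p-2}$ we have
\begin{equation}\label{SL}
\big((\xi^2-1)wf'\big)'=wLf .
\end{equation}
We derive a contradiction in two situations.

(a) \emph{Suppose that $\beta<-j-1$ and $\alpha>-j$ for some $0\leq j<N$.} Both growth exponents of $F_j$ are positive and their sum is $1-p$. Hence $p<1$ and $F_j=o(\xi^{1-p})$. On the other hand $\mu_i\neq0$, and \eqref{SL} gives
\[
(\xi^2-1)wF_i'=\mu_i\int_1^\xi wF_i .
\]
For $\xi\geq2$ it follows that $F_i'$ has the sign of $\mu_i$ and that $|F_i'|\geq c\,\xi^{-p}$ with $c>0$. If $\mu_i<0$, then $F_i$ eventually becomes negative. If $\mu_i>0$, then $F_j=o(F_i)$. Both contradict \eqref{minimal}.

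(b) \emph{Suppose that $1\leq\alpha\leq\beta$ and $\beta>1$.} Then $p\geq2$ and $\mu_i>2$, and on $[0,1]$ we have $L\xi=2\xi-(p-2)(1-\xi)\leq2\xi$. From \eqref{minimal} and \eqref{SL} we get the contradiction
\[
0<\int_0^1w\,(\xi LF_i-F_iL\xi)\,d\xi=\Big[(\xi^2-1)w\,(\xi F_i'-F_i)\Big]_{\xi=0}^{\xi=1}=-F_i\big|_{\xi=0}\leq0 .
\]

By (a) and the symmetry $\alpha\leftrightarrow\beta$, at most one element of $J$ lies between the two exponents. Both then lie in $(-m-1,-m+1)$ for some $0<m<N$, or both lie in $(-1,\infty)$, or both lie in $(-\infty,-N+1)$. The first alternative is contained in (i). In the second, either both exponents are at most $1$, which is (i) with $m=0$, or one exceeds $1$. In that case (b) forces the other to be less than $1$, so that $(\alpha,\beta)\in E_N$. The third alternative is the image of the second under \eqref{refl}. This completes the proof of Theorem~\ref{Thm1}.\qed

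\subsection{Proof of Corollary~\ref{Cor1} and consistency checks}\label{checks}

The diagonal does not meet $E_N$, and its intersection with the sets (i)--(iii) is given by $-N-1\leq\alpha\leq1$. This proves Corollary~\ref{Cor1}.\qed

\medskip
Part of the line $\alpha=1$ can be checked independently. Only single columns contribute to \eqref{series}, and in terms of the elementary symmetric polynomials $e_k$ we have
\[
Z_0(x,\mathbf1)=\sum_{k=0}^N\frac{(\beta)_k}{k!}\binom Nk^{-1}e_k(x).
\]
By the Grace--Walsh--Szeg\H{o} theorem this is zero-free exactly when $\sum_{k\leq N}(\beta)_kz^k/k!$ has no zeros in $\D$. That holds for $-1\leq\beta\leq0$ by the triangle inequality, and for $0<\beta\leq1$ by the Enestr\"om--Kakeya theorem \cite{RS}. It fails for $\beta>1$, where the leading coefficient exceeds the constant term. All three statements agree with Theorem~\ref{Thm1}.

Next we show that both behaviours occur in $E_N$. Fix $\alpha>1$. For $\beta$ close to $1$ there are zeros, because the set of zero-free pairs is closed and does not contain $(\alpha,1)$. For $|\beta|\leq1$ and $x\in\D^N$, the terms of $Z_0(x,\mathbf1)$ are bounded by a constant times $\prod_j(1+\lambda_j)^{-2}$. This follows from $\kappa_n/\kappa_k=O(n^{-M-M'-2})$ and $d_\lambda=O(\prod_j(1+\lambda_j)^{N-1})$. Every term with $\lambda\neq0$ tends to zero as $\beta\to0$. Hence $Z_0\to1$ uniformly, and the integral is zero-free for small $|\beta|$.

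\subsection{Proof of Theorem~\ref{Thm2}}

By homogeneity, $Z_0(x,\mathbf1)=Z_0(x/r,r\mathbf1)$ for $r<1$ close to $1$. A zero of \eqref{one} therefore gives a zero of \eqref{two}, and only the first statement remains to be proved. For $N=1$ we have $Z_0(x,y)=Z_0(xy,1)$, and it follows from Theorem~\ref{Thm1}.

Let $N\geq2$. By symmetry and Hurwitz' theorem we may assume $-1<\beta\leq\alpha<1$. We again take $s=\sigma+i\tau$ on the line \eqref{line}. Since $M$ and $\Re(M'-s)=(M+M')/2$ exceed $N-2$, we have $\kappa_0\cdots\kappa_{N-1}\neq0$. Moreover $\kappa_n=O(n^{-M-M'-2})$, locally uniformly in the parameters, and $M+M'+2>N$. Thus $K_s$ has $N-1$ continuous derivatives on $\overline\D$.

Fix distinct points $y_k=e^{-2ia_k}$ of $\T$. Writing \eqref{det2} with divided differences in $x$, we see that $Z_s(\cdot,y)$ extends to $\overline\D^N$, continuously in $x$ and in $(\alpha,\beta,\tau)$.

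We claim that this extension has no zero on $\T^N$. Otherwise there are constants $c_k$, not all zero, such that $f(z)=\sum_kc_kK_s(zy_k)$ has $N$ zeros on $\T$. Cauchy's beta integral \cite[5.12.6]{NIST} reads
\[
\int_0^\pi e^{i\omega\theta}\sin^{M'}\!\theta\,d\theta=\frac{\pi\,2^{-M'}e^{i\pi\omega/2}\,\Gamma(M'+1)}{\Gamma\big(1+\frac{M'+\omega}2\big)\Gamma\big(1+\frac{M'-\omega}2\big)} .
\]
We use it with $\omega=2n+2s-M'=2n-M+2i\tau$ and sum the binomial series, which converges absolutely since $M>0$. For $|z|\leq1$ this gives
\begin{equation}
\int_0^\pi e^{-2\tau\theta}e^{-iM\theta}(1-ze^{2i\theta})^M\sin^{M'}\!\theta\,d\theta=C\,K_s(z),
\end{equation}
where $C\neq0$ because $1+s$ and $1+M'-s$ have positive real parts. Together with \eqref{S} we obtain, with another constant $C'\neq0$,
\begin{align*}
f(e^{2ib})&=C'e^{(2\tau+iM)b}\int_b^{b+\pi}u(\theta)\sin^{M'}(\theta-b)\,d\theta,\\
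u(\theta)&=e^{-2\tau\theta}\sum_{k=1}^Nc_ke^{-iMa_k}S_M(\theta-a_k).
\end{align*}
The function $u$ is continuous and has multiplier $\zeta=e^{-2\pi\tau-i\pi M}$, so that $|\Arg((-1)^{N-1}\zeta)|=\pi|\alpha|$. It is not identically zero, because the first $N$ Taylor coefficients of the functions $(1-y_kz)^M$ form a Vandermonde matrix up to non-zero factors. Lemma~\ref{lower} with $R=M'>N-2$ and Lemma~\ref{upper} now give
\[
\pi(N+1-|\alpha|)\leq\overline V(u)\leq\pi(N-1+|\alpha|).
\]
This contradicts $|\alpha|<1$ and proves the claim.

We pass to the interior in four steps. First apply Lemma~\ref{torus} in $x$ along the path $(r\alpha,r\beta,r\tau)$, $0\leq r\leq1$, which starts from the constant function $1$. It shows that $Z_s(\cdot,y)$ has no zeros in $\D^N$. Second, Hurwitz' theorem extends this to all $y\in\T^N$, with coinciding entries allowed. Third, for fixed $x\in\D^N$, Lemma~\ref{torus} applied to $\Phi_r(y)=Z_s(rx,y)$ extends it to all $y\in\overline\D^N$. Finally, Lemma~\ref{cont} carries the result from the line \eqref{line} to $s=0$.\qed

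%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions and Open Questions}\label{concl}

For real exponents outside the half-strips $E_N$, we have determined when the one-matrix Fisher-Hartwig integral has a holomorphic logarithm for all sources of norm less than one. For the two-matrix integral we have shown this property on the square $[-1,1]^2$. Both results hold at every finite $N$, and both come from the same line in the plane of the deformation parameter.

Three questions remain open. The first is the shape of the zero-free set inside $E_N$. The second is which of the squares with $0<m<N$ are zero-free for the two-matrix integral. Lemmas~\ref{upper} and \ref{lower} do not reach them, since they need exponents larger than $-1$. The third concerns the unitary Ingham-Siegel integrals of \cite{AAW}. These arise when one exponent tends to infinity while the sources shrink, so the corresponding problem is to find their largest zero-free polydisc.

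%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Two Properties of Gau{\ss}' Hypergeometric Function}\label{appA}

The first lemma is an integral representation of Euler type, taken along the imaginary axis.

\begin{lemma}\label{euler}
Let $L$ be given by \eqref{Lreal} and let $\nu$ be admissible. Let $h$ be the probability density on $\R$ proportional to $(1+v^2)^{-\nu-p/2}e^{-q\arctan v}$. Then
\[
\varphi_\nu(\xi):=\int_\R(\xi-iv)^\nu h(v)\,dv,\qquad\xi\in\HH,
\]
continues analytically to the closure of $\HH$ and satisfies \eqref{phiprop}.
\end{lemma}

\begin{proof}
The density can be normalised because $2\nu+p>1$, and the integral converges because $\nu+p>1$. Using $((1+v^2)h)'=-((2\nu-2+p)v+q)h$, one finds
\[
h(v)\big(L-\nu(\nu+p-1)\big)(\xi-iv)^\nu=-i\nu\,\partial_v\big[(1+v^2)h(v)(\xi-iv)^{\nu-1}\big].
\]
The bracket is $O(|v|^{1-p-\nu})$ and vanishes at infinity, which proves the differential equation. Its only finite singular points are $\pm1$, so $\varphi_\nu$ continues across the imaginary axis.

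The growth exponents at infinity are $\nu$ and $1-p-\nu<\nu$, and their difference is not an integer. For $|\xi|>1$ we can thus write $\varphi_\nu=\xi^\nu h_1(1/\xi)+\xi^{1-p-\nu}h_2(1/\xi)$ with $h_1,h_2$ holomorphic in $\D$. Dominated convergence as $\xi\to+\infty$ gives $h_1(0)=1$. Finally, since $\nu>-1$, we may let $\xi\to i\eta$ under the integral and obtain $\Re\varphi_\nu(i\eta)=\cos(\pi\nu/2)\int|\eta-v|^\nu h(v)\,dv$.
\end{proof}

\begin{lemma}\label{basis}
Let $\alpha,\beta\in\R$ and $\Re s>-1$. The functions $F_j$ of \eqref{Fj} belong to $\W$, and they form a basis if $\alpha+\beta\notin\Z$. For all $\alpha,\beta$, the space $\W$ is invariant under the operator \eqref{Lgen}, is annihilated by $\prod_{j=0}^{N-1}(L-\mu_j)$, and is unchanged by \eqref{refl}.
\end{lemma}

\begin{proof}
Pfaff's transformation \cite[15.8.1]{NIST} shows that $\W$ is spanned by
\[
\tilde G_k=(-1)^k(1-x)^{-M}G_k=t^k\,\hyp(k-M,\beta+N;k+1+s;t),\qquad0\leq k<N .
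\]
Let first $\alpha,\beta\notin\Z$, and put $\gamma_n=(-M)_n(\beta+1)_n/((1+s)_n\,n!)$. The coefficients of $t^n$ in $\tilde G_k$ and in $F_j$ are, respectively,
\[
\gamma_n\,\frac{(1+s)_k\,(n-k+1)_k\,(n+\beta+1)_{N-1-k}}{(-M)_k\,(\beta+1)_{N-1}}
\qquad\text{and}\qquad
\gamma_n\,\frac{(n-M)_{N-1-j}\,(n+\beta+1)_j}{(-M)_{N-1-j}\,(\beta+1)_j}.
\]
Both are of the form $\gamma_nP(n)$ with a polynomial $P$ of degree less than $N$. Such series form a space of dimension $N$, and the $\tilde G_k=t^k+O(t^{k+1})$ are independent. Hence this space is $\W$, and $F_j\in\W$.

Because of the triangular form of the $\tilde G_k$, the coordinates of an element of $\W$ depend continuously on its first $N$ Taylor coefficients and on the parameters. Membership in $\W$ therefore persists under limits, and $F_j\in\W$ for all $\alpha,\beta$.

If $\alpha+\beta\notin\Z$, the eigenvalues are distinct, since $\mu_j-\mu_i=(j-i)(i+j+\alpha+\beta+1)$. The $F_j$ then form a basis, and the remaining statements follow, as \eqref{refl} exchanges $F_j$ and $F_{N-1-j}$. They extend to all $\alpha,\beta$ by continuity.
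\end{proof}

\end{document}
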